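# Ward's hierarchical clustering beyond the equal-variance limit for two high-dimensional normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ward's method for two normal samples of comparable sizes $n_1,n_2$ as $n=n_1+n_2\to\infty$. Let $\Delta$ be the squared distance between the means and $\Delta_\Sigma$ the difference between the traces of the covariance matrices. For covariances $\boldsymbol I_d$ and $\sigma^2\boldsymbol I_d$ with $\sigma\ge1$ bounded, assume that $d/n^3\to\infty$, $\Delta_\Sigma\gg(d\log n)^{1/2}\log\log n$ and $\Delta\ge d^{1/2}(\log n)^{120}/n$. We prove that the last two clusters recover the populations up to $o_P(n)$ errors if $\limsup\Delta_\Sigma/(n_1\Delta)<1$, and that one of them has size $o_P(n)$ if $\liminf\Delta_\Sigma/(n_1\Delta)>1$. A slight difference in variance therefore lets Ward's method succeed at $\Delta=d^{1/2}n^{-1+o(1)}$, whereas every method needs $\Delta\gg(d/n)^{1/2}$ when the variances are equal. Where it succeeds with $\Delta=o((d/n)^{1/2})$, exact 2-means and the first principal component are asymptotically uncorrelated with the labels. Non-spherical covariances are covered under eigenvalue conditions.

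## 1 Introduction

Hierarchical clustering is a standard way to look for groups in high-dimension, low-sample-size (HDLSS) data, such as the gene expression data of Eisen et al. [7]. The linkage of Ward [17] is among the most widely used. It greedily reduces the number of clusters while keeping the within-cluster sum of squares small.

Borysov et al. [1] classified the limiting behaviors of hierarchical clustering for two populations of growing dimension. Kimes et al. [13] analyzed Ward's linkage in the course of constructing a significance test. Großwendt et al. [10] proved that it recovers well-separated, balanced clusters. Zhao et al. [18] obtained exact recovery for spherical normal mixtures whose squared mean distance $\Delta$ is at least of order $d$. Egashira, Yata and Aoshima [5], whose work is our starting point, found the boundary for fixed sample sizes. Ward's method separates the populations when the trace difference $\Delta_\Sigma$ is below $n_1\Delta$, and fails when it is above. Their later article [6] also treats several populations and growing samples.

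To our knowledge, all the recovery guarantees in these high-dimensional models require $\Delta$ to dominate the fluctuation of a single squared distance, which is of order $d^{1/2}$. On the other hand, Ndaoud [16] showed that for a common identity covariance and $d\ge n$, consistent clustering is possible exactly when $\Delta\gg(d/n)^{1/2}$. The factor $n_1$ in the boundary of [5] raises the question of whether Ward's method really accumulates a weak signal over the sample. With $n$ fixed the question cannot be posed. With $n$ growing, one must follow the algorithm through a long stage in which noise selects the merges.

In this paper we give a positive answer for normal populations with $d\gg n^3$ (in the spherical case), provided that $\Delta_\Sigma$ exceeds $d^{1/2}$ by a logarithmic factor. The boundary $\Delta_\Sigma=n_1\Delta$ then governs almost exact recovery down to $\Delta=d^{1/2}n^{-1+o(1)}$. Unequal variances, which appear in [1] and [5] as the cause of failure, carry Ward's method past the information limit of the equal-variance problem. Below that limit the greedy algorithm can be consistent while the exact optimizer of its own criterion is uncorrelated with the truth.

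## 2 Formulation

### 2.1 Populations

We observe independent vectors $\boldsymbol x_1,\dots,\boldsymbol x_n$, of which $n_a$ come from $\Pi_a=N_d(\boldsymbol\mu_a,\boldsymbol\Sigma_a)$ for $a=1,2$. The covariance matrices are positive definite and $\mathrm{tr}(\boldsymbol\Sigma_1)\le\mathrm{tr}(\boldsymbol\Sigma_2)$. Let $X_a$ be the set of indices from $\Pi_a$, and let $\boldsymbol z\in\{0,1\}^n$ be the indicator of $X_2$. Put
$$\Delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2,\qquad \Delta_\Sigma=\mathrm{tr}(\boldsymbol\Sigma_2)-\mathrm{tr}(\boldsymbol\Sigma_1),\qquad \omega=\min_{a,b}\{\mathrm{tr}(\boldsymbol\Sigma_a\boldsymbol\Sigma_b)\}^{1/2}.$$
Let $\lambda$ be the largest of the eigenvalues of $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$. All parameters may depend on $n$, and $n\to\infty$.

### 2.2 Ward's linkage function

For disjoint index sets $A,B$ with sample means $\bar{\boldsymbol x}_A,\bar{\boldsymbol x}_B$, Ward's linkage is
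$$D(A,B)=\Big(\frac{2|A||B|}{|A|+|B|}\Big)^{1/2}\|\bar{\boldsymbol x}_A-\bar{\boldsymbol x}_B\|.$$
*Ward's method* starts from singletons and repeatedly merges the two current clusters with the smallest $D$. Its divisive counterpart searches all $2^{n-1}-1$ splits for the largest $D(A,A^c)$. That split minimizes the within-cluster sum of squares, so we call it *exact 2-means*.

## 3 Asymptotic behaviors

We use the following large-sample versions of the behaviors (A) and (B) of [1, 5].

**(A′):** The two clusters joined at the last step agree with $X_1$ and $X_2$ except for $o_P(n)$ observations.

**(B′):** With probability tending to one, the first $n_1-1$ merges assemble $X_1$. The largest cluster attached to it afterwards, including at the last step, has size $o_P(n)$.

We consider the following assumptions, where $K$ is a fixed constant.

**(A-i):** $\min(n_1,n_2)\ge n/K$ and $\max_{a,b}\mathrm{tr}(\boldsymbol\Sigma_a\boldsymbol\Sigma_b)\le K\omega^2$.

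**(A-ii):** $n^3\lambda^2/\omega^2\to0$.

**(A-iii):** $n\Delta/\omega\ge(\log n)^{120}$.

**(A-iv):** Either $\Delta_\Sigma/\{\omega(\log n)^2\}\to\infty$, or $\boldsymbol\Sigma_2$ is a scalar multiple of $\boldsymbol\Sigma_1$ and $\Delta_\Sigma/\{\omega(\log n)^{1/2}\log\log n\}\to\infty$.

If the eigenvalues stay bounded away from $0$ and $\infty$, then $\omega\asymp d^{1/2}$ and (A-ii) means $d/n^3\to\infty$. The exponent 120 has not been optimized.

**Theorem 3.1.** *Assume (A-i) to (A-iv).*

(1) *If $\displaystyle\limsup\frac{\Delta_\Sigma}{n_1\Delta}<1$, Ward's method has behavior (A′).*

(2) *If $\displaystyle\liminf\frac{\Delta_\Sigma}{n_1\Delta}>1$, Ward's method has behavior (B′).*

The reason for (1) is as follows. While noise selects the merges, Ward's method mostly joins observations of similar norm. A small trace difference therefore keeps the clusters nearly pure until they are large enough for the mean difference to act. The next theorem shows that this success is not explained by the sum-of-squares criterion.

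**Theorem 3.2.** *Assume (A-i) and (A-ii), and let $\boldsymbol\Sigma_2$ be a scalar multiple of $\boldsymbol\Sigma_1$. Suppose that $\Delta=o(\omega n^{-1/2})$ and $\Delta_\Sigma=o(\omega n^{1/2})$. Then the sample correlation between $\boldsymbol z$ and the indicator of an exact 2-means cluster tends to $0$ in probability. The same holds for the vector of first principal component scores.*

For example, take $n_1=n_2$, $\boldsymbol\Sigma_1=\boldsymbol I_d$, $\boldsymbol\Sigma_2=(1+\Delta_\Sigma/d)\boldsymbol I_d$, $d/n^3\to\infty$ and
$$\Delta=d^{1/2}n^{-\alpha},\qquad \Delta_\Sigma=d^{1/2}n^{\alpha'},\qquad \tfrac12<\alpha<1,\quad 0<\alpha'<1-\alpha .$$
Both theorems apply. The agglomerative method is consistent, and the exponentially more expensive divisive method is uncorrelated with the labels.

In this example the information lies in the norms, so a rule designed to use them would also succeed. The content of Theorem 3.1 is that Ward's method does so without modification. It also needs almost the smallest possible trace difference.

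**Theorem 3.3.** *Let $\boldsymbol\Sigma_1=\boldsymbol I_d$, $\boldsymbol\Sigma_2=(1+\Delta_\Sigma/d)\boldsymbol I_d$, $d\to\infty$ and $\min(n_1,n_2)\ge n/K$. Let $\boldsymbol\mu_1=\boldsymbol0$, and draw $\boldsymbol\mu_2$ from $N_d(\boldsymbol0,(\Delta/d)\boldsymbol I_d)$, so that $\|\boldsymbol\mu_2\|^2=\Delta\{1+o_P(1)\}$. Present the observations in random order. If $\Delta=O((d/n)^{1/2})$ and $\Delta_\Sigma=O(d^{1/2})$, then no procedure recovers $\{X_1,X_2\}$ up to $o_P(n)$ errors.*

Thus, for spherical populations with $\Delta=O((d/n)^{1/2})$, assumption (A-iv) is necessary up to the factor $(\log n)^{1/2}\log\log n$. We do not know whether Ward's method needs this factor, or whether (A-ii) can be weakened. Normality of the data enters the proof of Theorem 3.1 only in Section 4.1.

## 4 Proofs

Write $\ell=\log n$, $\delta=\Delta/\omega$ and $\gamma=\Delta_\Sigma/\omega$. The positive constants $c,C,C_0,\dots$ depend only on $K$ and, in Section 4.5, on the margin in hypothesis (1) or (2). We take $n$ large, and "whp" means with probability tending to one. Sections 4.2 to 4.4 assume (A-i) to (A-iii).

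### 4.1 Reduction to a Gaussian matrix

Translate the data so that $\boldsymbol\mu_1=\boldsymbol0$ and $\boldsymbol\mu_2=\Delta^{1/2}\boldsymbol m$ with $\|\boldsymbol m\|=1$. Let $\boldsymbol\xi_i=\boldsymbol x_i-E\boldsymbol x_i$ have covariance $\boldsymbol\Sigma_{(i)}$, and put
$$W_{ij}=\{\boldsymbol\xi_i^T\boldsymbol\xi_j-\mathrm{tr}(\boldsymbol\Sigma_1)1_{i=j}\}/\omega,\qquad \eta_i=\boldsymbol m^T\boldsymbol\xi_i/\omega^{1/2}.$$
The Gram matrix of the data is $\mathrm{tr}(\boldsymbol\Sigma_1)\boldsymbol I_n+\omega\boldsymbol G$, where
$$\boldsymbol G=\boldsymbol W+\delta\boldsymbol z\boldsymbol z^T+\delta^{1/2}(\boldsymbol z\boldsymbol\eta^T+\boldsymbol\eta\boldsymbol z^T).$$
The next lemma is a variant of the normal approximation of Wishart matrices in [3, 12]. See [8] for anisotropic results.

**Lemma 4.1.** *Under (A-i) and (A-ii), the law of $(\boldsymbol W,\boldsymbol\eta)$ is within $o(1)$ in total variation of the following law. All $W_{ij}$ ($i\le j$) and $\eta_i$ are independent. The $W_{ii}$ and $\eta_i$ keep their marginal laws. For $i<j$, $W_{ij}\sim N(0,v_{ij})$ with $v_{ij}=\mathrm{tr}(\boldsymbol\Sigma_{(i)}\boldsymbol\Sigma_{(j)})/\omega^2\in[1,K]$.*

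*Proof.* Fix $j$ and condition on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}$. Write $\boldsymbol\Sigma=\boldsymbol\Sigma_{(j)}$, $\boldsymbol\xi_j=\boldsymbol\Sigma^{1/2}Z$, $V=(W_{1j},\dots,W_{j-1,j},\eta_j)$ and $Q=Z^T\boldsymbol\Sigma Z$.

The vector $V$ is centered normal. After its coordinates are divided by their target standard deviations, its conditional covariance matrix $\Gamma$ has mean $\boldsymbol I$, and each entry has variance at most $2\lambda^2/\omega^2$. The squared Hellinger distance between $N(0,\Gamma)$ and $N(0,\boldsymbol I)$ is at most $C\|\Gamma-\boldsymbol I\|_F^2$. Its mean is therefore at most $Cn^2\lambda^2/\omega^2$.

Next we separate $Q$ from $V$. Let $E_0$ be the span of $\boldsymbol\Sigma^{1/2}\boldsymbol m$ and the $\boldsymbol\Sigma^{1/2}\boldsymbol\xi_i$, $i<j$. Decompose $\mathbb R^d$ orthogonally as $E_0\oplus E_1\oplus E_2$ with $E_0\oplus E_1=E_0+\boldsymbol\Sigma E_0$, and write $Z=Z_0+Z_1+Z_2$ accordingly. Obtain $Q'$ from $Q$ by replacing $Z_0$ with an independent copy $Z_0'$. Since $V$ depends only on $Z_0$, the pair $(V,Q')$ has the product law. Since $Z_0^T\boldsymbol\Sigma Z_2=0$, the difference $Q-Q'$ does not involve $Z_2$, and $E(Q-Q')^2\le Cn\lambda^2$.

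Given $Z_0,Z_0',Z_1$, we have $Q'=g(Z_2)$ for a quadratic polynomial $g$. Its quadratic part $\tilde{\boldsymbol\Sigma}$ is the compression of $\boldsymbol\Sigma$ to $E_2$, so $\|\tilde{\boldsymbol\Sigma}\|\le\lambda$ and $\omega^2/2\le\|\tilde{\boldsymbol\Sigma}\|_F^2\le K\omega^2$. For $s>0$,
$$Ee^{-s\|\nabla g\|^2/4}\le\det(\boldsymbol I+2s\tilde{\boldsymbol\Sigma}^2)^{-1/2}\le(1+2s\lambda^2)^{-\omega^2/(4\lambda^2)}.$$
Multiplying by $s$ and integrating gives $E\|\nabla g\|^{-4}\le C\omega^{-4}$. Gaussian integration by parts with $U=\nabla g/\|\nabla g\|^2$ now gives, for smooth $\psi$ with $|\psi|\le1$,
$$|E\psi'(g)|=|E\psi(g)(Z_2^TU-\operatorname{div}U)|\le(E\|U\|^2+E\|\nabla U\|_F^2)^{1/2}\le C/\omega .$$
Hence a shift by $t$ changes the law of $g(Z_2)$ by at most $C|t|/\omega$ in total variation. It follows that the laws of $(V,Q)$ and $(V,Q')$ differ by at most $Cn^{1/2}\lambda/\omega$.

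The mean squared Hellinger distance between the conditional law of $(V,Q)$ and its target is thus at most $C(n^{1/2}\lambda/\omega+n^2\lambda^2/\omega^2)=o(1/n)$. By convexity this remains true if we condition only on the earlier entries of $(\boldsymbol W,\boldsymbol\eta)$. Finally, the squared total variation distance between two laws of a sequence is at most a universal constant times the sum of the mean squared Hellinger distances between their successive conditional laws [11, Chapter V, §4]. ∎

From now on we work under the product law. By Markov's inequality and the weighted chi-square bound of [14, Lemma 1], whp
$$\max_i|W_{ii}-\gamma z_i|\le C\ell^{1/2},\qquad\|\boldsymbol\eta\|\le n^{-1/4}.\tag{1}$$
Until the end of Section 4.5 we condition on values of the $W_{ii}$ and $\boldsymbol\eta$ satisfying (1).

For disjoint $A,B$, put $p=|A|/(|A|+|B|)$, $q=1-p$ and
$$w_A=\frac1{|A|}\sum_{i,j\in A}W_{ij},\qquad w_{AB}=\frac1{\sqrt{|A||B|}}\sum_{i\in A,\,j\in B}W_{ij},\qquad\pi_A=\frac{|A\cap X_2|}{|A|}.$$
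Let $\boldsymbol u$ be the unit vector proportional to $\boldsymbol1_A/|A|-\boldsymbol1_B/|B|$. Then $D(A,B)^2/2=\mathrm{tr}(\boldsymbol\Sigma_1)+\omega\,\boldsymbol u^T\boldsymbol G\boldsymbol u$. So Ward's method minimizes the *cost* $h(A,B)=\boldsymbol u^T\boldsymbol G\boldsymbol u$. Expanding gives
$$h(A,B)=qw_A+pw_B-2\sqrt{pq}\,w_{AB}+S,\qquad w_{A\cup B}=pw_A+qw_B+2\sqrt{pq}\,w_{AB}.\tag{2}$$
Here $S=S(A,B)$ is nonrandom, and by (1),
$$|S-S_0|\le n^{-1/4}(1+S_0),\qquad S_0=\delta\frac{|A||B|}{|A|+|B|}(\pi_A-\pi_B)^2.\tag{3}$$
In particular $S\ge-n^{-1/4}$.

Ties have probability zero. Let $\mathcal P_t$ be the partition after $t$ merges, $e_t$ the pair merged at step $t$, and $h_t=h(e_t)$ its *height*. The heights are nondecreasing, because the Lance–Williams identity
$$h(A\cup B,E)=\frac{(|A|+|E|)h(A,E)+(|B|+|E|)h(B,E)-|E|h(A,B)}{|A|+|B|+|E|}$$
holds for every symmetric $\boldsymbol G$. A *cluster* is a member of some $\mathcal P_t$. Its *depth* is the largest number of merges on a chain leading to it from a singleton.

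### 4.2 The bias caused by earlier merges

Let $\mathcal F_t$ be generated by $e_1,\dots,e_t$ and the entries $W_{ij}$ with $i,j$ in the same member of $\mathcal P_t$. For distinct $A,B\in\mathcal P_t$, put $\beta_t(A,B)=-E(w_{AB}\mid\mathcal F_t)$. Let $v_*=\max v_{ij}$. We describe the history by inequalities for the pairs that were not chosen, as Gao et al. [9] do for selective inference.

**Lemma 4.2.** *Given $\mathcal F_t$, the blocks $(W_{ij})_{i\in A,j\in B}$ for different pairs $\{A,B\}\subset\mathcal P_t$ are independent. Moreover, $\beta=\beta_t(A,B)$ has the following properties.*

(a) *$\beta\ge0$, and $E(e^{\theta(w_{AB}+\beta)}\mid\mathcal F_t)\le e^{v_*\theta^2/2}$ for all real $\theta$.*

(b) *If $x\ge1$ and $\beta\le ce^{-x^2/2}$, then $P(w_{AB}>x\mid\mathcal F_t)\ge ce^{-x^2/2}/x$.*

*Proof.* A given sequence $e_1,\dots,e_t$ occurs exactly when $h(e)>h_s$ for all $s\le t$ and all pairs $e\ne e_s$ in $\mathcal P_{s-1}$. Fix the entries within the members of $\mathcal P_t$. This fixes every $h_s$. By (2), each inequality is then either already decided or is an upper bound on a sum of entries from a single block. Hence the blocks are independent. Each has its original normal law restricted to a convex set that is closed under decreasing the entries.

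Every exponential tilt of such a law is a normal law with the same covariance, restricted to the same convex set. By the Brascamp–Lieb inequality [2], such a restriction does not increase the variance of a linear function. The log moment generating function of $w_{AB}$ therefore has second derivative at most $v_*$. This gives the bound in (a).

Let $v\in[1,K]$ be the unconditional variance of $w_{AB}$. Condition also on the residuals from the regression of the block on $w_{AB}$. The regression coefficients are positive, so $w_{AB}/\sqrt v$ is a standard normal variable conditioned to lie below some $T\le\infty$. With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$\beta=\sqrt v\,E\{\phi(T)/\Phi(T)\mid\mathcal F_t\}\ge0.$$
Since $\phi/\Phi$ is decreasing, the hypothesis of (b) gives $P(T\le x+1/x\mid\mathcal F_t)\le\beta/\phi(x+1/x)\le1/2$. When $T>x+1/x$, the probability of $w_{AB}>x$ is at least $\phi(x+1/x)/x$. This proves (b). ∎

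The next lemma bounds the total bias in any family of clusters. The point is that a pair acquires bias only in proportion to the risk of being merged that it has survived. Put $N(\rho)=\ell(\rho+\ell)^{1/2}$.

**Lemma 4.3.** *Whp the following hold for all $t$ and $\rho$, and every family $\mathcal A\subset\mathcal P_t$ of clusters of depth at most $\rho$.*

(a) $\displaystyle\sum_{\{A,B\}\subset\mathcal A}\sqrt{|A||B|}\,\beta_t(A,B)\le CN(\rho)\sum_{A\in\mathcal A}|A|$.

(b) *For distinct $A,B\in\mathcal A$, we have $w_{AB}\le C\ell^{1/2}$ and $\sqrt{pq}\,|w_{AB}|\le CN(\rho)$.*

(c) *For $A\in\mathcal A$, we have $|w_A-\gamma\pi_A|\le CN(\rho)$.*

*Proof.* For a pair $e=\{A,B\}\subset\mathcal P_{s-1}$, write $|e|=\sqrt{|A||B|}$ and $w_e=w_{AB}$, and put
$$R_e(y)=P(h(e)>y\mid\mathcal F_{s-1}),\qquad H_s(e)=-\log R_e(h_s).$$

*Step 1: the bias from one merge.* For $e\ne e_s$, let $\zeta_s(e)=|e|\{E(w_e\mid\mathcal F_{s-1})-E(w_e\mid\mathcal F_s)\}$. By the proof of Lemma 4.2, passing from $\mathcal F_{s-1}$ to $\mathcal F_s$ imposes on the block of $e$ just one further restriction, $h(e)>h_s$. Under the previous law of the block, this restriction has probability $e^{-H_s(e)}$.

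If $Ee^{\theta Y}\le e^{K\theta^2/2}$ for all $\theta$, Jensen's inequality gives $|E(Y\mid\mathcal E)|\le\{2K\log(1/P(\mathcal E))\}^{1/2}$ for every event $\mathcal E$. Apply this to the restriction when $H_s(e)\ge1$. When $H_s(e)<1$, apply it to the complement, which has probability at most $H_s(e)$. In both cases
$$|\zeta_s(e)|\le C\ell^{1/2}|e|\{H_s(e)+n^{-3}\}.\tag{4}$$

*Step 2: a martingale for each observation.* Fix $i$. Put $\theta_i(e)=\frac12(|B|/|A|)^{1/2}$ if $e=\{A,B\}$ with $i\in A$ and $|B|\le|A|$. Put $\theta_i(e)=0$ otherwise. Given $\mathcal F_{s-1}$, the costs are independent and have continuous laws, so
$$E\Big[\{1-\theta_i(e_s)\}\exp\sum_e\theta_i(e)H_s(e)\ \Big|\ \mathcal F_{s-1}\Big]=-\int d\prod_eR_e(y)^{1-\theta_i(e)}=1.$$
The product of these variables over $s\le t$ is thus a nonnegative martingale. It stays below $n^2$ with probability at least $1-n^{-2}$. Therefore whp, for all $i$ and $t$,
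$$\sum_{s\le t}\sum_e\theta_i(e)H_s(e)\le2\ell+\chi_i(t),\qquad\chi_i(t)=\sum_{s\le t}2\theta_i(e_s).\tag{5}$$

Suppose the member of $\mathcal P_t$ containing $i$ has depth at most $\rho$. Then $\chi_i(t)$ has at most $\rho$ nonzero terms. Their squares sum to at most $\log_2n$, since $r\le\log_2(1+r)$ on $[0,1]$. Hence $\chi_i(t)\le(\rho\log_2n)^{1/2}$.

*Step 3: summation.* Let $U$ be the union of $\mathcal A$. A pair $e$ inside $U$ satisfies $|e|\le\sum_{i\in U}2\theta_i(e)$. So (4) and (5) give
$$\sum_{s\le t}\ \sum_{e\ne e_s\text{ inside }U}|\zeta_s(e)|\le CN(\rho)|U|.\tag{6}$$
By telescoping, $\sqrt{|A||B|}\,\beta_t(A,B)$ is the sum of $\zeta_s(\{A',B'\})$ over $s\le t$ and $A',B'\in\mathcal P_{s-1}$ with $A'\subset A$, $B'\subset B$. Thus (6) implies (a).

By Lemma 4.2(a) and a union bound, whp $|w_{AB}+\beta_t(A,B)|\le C\ell^{1/2}$ for all $t$ and all pairs in $\mathcal P_t$. Together with $\beta_t\ge0$ and (a) for $\mathcal A=\{A,B\}$, this gives (b).

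For (c), write $|A|w_A=\sum_{i\in A}W_{ii}+2\sum|e_s|w_{e_s}$, where the last sum runs over the merges that build $A$. We have $|w_{e_s}|\le\beta_{s-1}(e_s)+C\ell^{1/2}$. Each $\zeta$ occurs at most once in $\sum|e_s|\beta_{s-1}(e_s)$, so (6) with $U=A$ bounds this sum. Also $\sum|e_s|\le\sum_{i\in A}\chi_i(t)$. Now (1) gives (c). ∎

### 4.3 Regular clusters

Define the *slack* $s(A)$ of a cluster $A$ as $w_A$ minus the height at which $A$ is merged into a larger cluster. The root has slack $-\infty$. If $A$ and $B$ are merged at height $y$, then (2) gives
$$q\,s(A)+p\,s(B)+S=2\sqrt{pq}\,w_{AB},\qquad w_{A\cup B}-y=s(A)+s(B)+S.\tag{7}$$
Call $A$ *late* if $s(A)<1$. Call it *regular* if none of its proper subclusters is late. Whether a member of $\mathcal P_t$ is regular is determined by $\mathcal F_t$.

On the event of Lemma 4.3, the first identity in (7) shows that every merge forming a regular cluster satisfies
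$$\min(p,q)\ge c/\ell,\qquad S_0\le C\ell^{1/2},\qquad|w_A-w_B|=|s(A)-s(B)|\le C\ell^{3/2}.\tag{8}$$
Each such merge multiplies the size by at least $1+c/\ell$. Consequently every regular cluster $A$ has
$$\text{depth at most }C\ell^2,\qquad|w_A-\gamma\pi_A|\le C\ell^2.\tag{9}$$
Clusters of equal depth are disjoint, so at most $C\ell^2n/k$ regular clusters have size $k$ or more.

If $\gamma\ge C_0\ell^2$ with $C_0$ large, then (8), (9) and induction show that every regular cluster is *pure*, meaning $\pi_A\in\{0,1\}$. Whatever the value of $\gamma$, a regular cluster therefore has $w_A$ within $C\ell^2$ of $\{0,\gamma\}$.

Let $\tau:[1,n]\to[1,\sqrt{2\ell}]$ be nonrandom and nonincreasing. We say that a regular cluster $A$ *crosses* $\tau$ if both of the following hold:

- $s(A)<\tau(|A|)$;
- $A$ is a singleton, or was formed at height at most $w_A-\tau(|A|)-1/2$.

Let $\mathcal K$ be the set of powers of $1+1/\ell$ in $[1,n]$, so that $|\mathcal K|\le C\ell^2$.

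**Lemma 4.4.** *Whp, for every $k\in\mathcal K$, the number of clusters that cross $\tau$ and have size in $[k,(1+1/\ell)k)$ is at most*
$$C\ell^5\{1+(\ell k\delta)^{1/2}\}\,e^{\tau(k)^2/2}.$$
*If $\gamma\ge C_0\ell^2$, the factor in braces may be omitted.*

*Proof.* Write $\tau=\tau(k)$. Divide $[0,1]$ into at most $1+(\ell k\delta)^{1/2}$ intervals of length at most $(\ell k\delta)^{-1/2}$. Fix one such interval $J$, a time $t$, and a point $y\in\ell^{-1}\mathbb Z$ within $C\ell^2$ of $\{0,\gamma\}$. There are at most $C\ell^3$ choices of $y$. Let $\mathcal A$ consist of the regular $A\in\mathcal P_t$ in the given size range with $\pi_A\in J$ and $w_A\le y+\tau+1/\ell$. This family is $\mathcal F_t$-measurable. Put $m=|\mathcal A|$.

A pair in $\mathcal A$ has $S\le2/\ell$ and $2\sqrt{pq}\ge1-\ell^{-2}$. By (2), $w_{AB}>\tau+4/\ell$ therefore implies $h(A,B)<y$.

Consider the $\mathcal F_t$-measurable event that $m\ge C_1\ell^2e^{\tau^2/2}$ and that the average of $\beta_t$ over the pairs in $\mathcal A$ is at most $C\ell^2/m$. On the event of Lemma 4.3 the second condition is automatic, by (9). If $C_1$ is large, at least half of the pairs then satisfy the hypothesis of Lemma 4.2(b) with $x=\tau+4/\ell$. By conditional independence, the probability that no pair has cost below $y$ is at most
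$$\exp(-cm^2e^{-\tau^2/2}\ell^{-1/2})\le e^{-\ell^3}.$$
There are at most $Cn^2\ell^3$ nonempty families in all. So whp $m<C_1\ell^2e^{\tau^2/2}$ whenever all the costs in $\mathcal P_t$ exceed $y$. This applies when $t=t(y)$ is the number of merges of height at most $y$.

Now let $A$ be a crossing cluster in the given size range, and let $y$ be the largest point of $\ell^{-1}\mathbb Z$ not exceeding $w_A-\tau(|A|)$. Then $A$ is formed by height $y$ and is not merged by that height. Hence it belongs to one of the families with parameters $y$ and $t(y)$. Summing over $y$ and $J$ proves the bound. If $\gamma\ge C_0\ell^2$, only the intervals containing $0$ or $1$ are occupied. ∎

Let $M$ be the number of clusters that are both regular and late. Let $\rho_*$ be the depth of the root. Put $N_*=N(\rho_*)$, $\Theta=n\delta$ and $y_*=\gamma+C_2\ell^2$, with $C_2$ large.

**Lemma 4.5.** *Whp the following hold.*

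(a) *$M\le C\ell^7\Theta^{1/3}$. If $\gamma\ge C_0\ell^2$, then $M\le C\ell^7$.*

(b) *At most $M$ clusters remain after all the merges of height at most $y_*$.*

(c) *$\rho_*\le C(M+\ell\gamma+\ell^4)$, and at most $M\rho_*$ clusters are not regular.*

*Proof.* Regular late clusters are pairwise disjoint. By the second identity in (7), they cross $\tau\equiv1$. Lemma 4.4 gives the second claim in (a), and also
$$M\le\sum_{k\in\mathcal K}\min\big[n/k,\ C\ell^5\{1+(\ell k\delta)^{1/2}\}\big]\le C\ell^2\{\ell^5+(\ell^{11}\Theta)^{1/3}\}.$$
This proves the first claim.

Call a cluster *marked* if it contains a late cluster, possibly itself. A minimal late subcluster is regular. Hence any family of disjoint marked clusters has at most $M$ members. An unmarked cluster $B$ is regular and is merged at height at most $w_B-1\le y_*$. This proves (b).

For (c), follow a chain from a singleton to the root. At each merge let $A$ be the cluster on the chain and $B$ the one joined to it. The clusters $B$ are disjoint, so at most $M$ of them are marked. If $B$ is unmarked, then $s(B)\ge1$ and $s(A)\ge-y_*-CN_*$. By (7),
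$$p\le n^{-1/4}+C(q\ell)^{1/2}+q(y_*+CN_*),$$
which forces $q\ge c/(y_*+N_*)$. The merge multiplies the size by $1/p\ge e^q$, so there are at most $C\ell(y_*+N_*)$ such merges. Thus
$$\rho_*\le M+C\ell(\gamma+\ell^2)+C\ell^2(\rho_*+\ell)^{1/2},$$
and the bound on $\rho_*$ follows. Finally, every nonregular cluster is a proper ancestor of one of the $M$ regular late clusters. ∎

### 4.4 Clusters consist of observations of similar norm

This section is needed only for the second alternative in (A-iv). Put
$$k_1=\ell^3/\delta\le n\ell^{-117},\qquad L(k)=\{2\log(n/k)\}^{1/2},$$
$$F(k)=\frac{L(1)^3-L(k)^3}{3\log2},\qquad Y_A=w_A-F(|A|).$$

**Lemma 4.6.** *Suppose that $v_*\le1+1/\ell$. Whp there is a set $\mathcal G$ of $n-o(n)$ indices such that every regular cluster $A$ with $|A|\le k_1$ satisfies*
$$\sum_{i\in A\cap\mathcal G}(W_{ii}-Y_A)^2\le C|A|\,\ell(\log\ell)^2.$$

*Proof.* Let $b=30\log\ell$ and $\tau(k)=\max\{1,L(k)^2-b\}^{1/2}$. For $k\le k_1$ we have $L(k)^2\ge2b$. Call a merge forming a regular cluster of size $k\le k_1$ *typical* if
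$$\min\{s(A),s(B)\}\ge\tau(k)\qquad\text{and}\qquad w_{AB}\le\{L(k)^2+b\}^{1/2}.$$
Let $\mathcal G$ be the set of indices that lie in no regular cluster of size at most $k_1$ formed by an atypical merge.

*Step 1: the first condition rarely fails.* Call a regular cluster $A$ with $|A|\le k_1$ *slow* if $s(A)<\tau(|A|)$. If the first condition fails, one of the two merged clusters is slow.

The smallest slow cluster containing a given index crosses $\tau$. Indeed, if it is not a singleton, its child containing that index is not slow and its other child is not late, so the second identity in (7) applies. We have $e^{\tau(k)^2/2}=\ell^{-15}n/k$ and $\ell k\delta\le\ell^4$. Lemma 4.4 therefore shows that at most $C\ell^{-6}n$ indices lie in slow clusters. By (9), the sizes of the slow clusters sum to at most $C\ell^{-4}n$. By (8), the sizes of their regular parents sum to at most $C\ell^{-3}n$.

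*Step 2: the second condition rarely fails.* Let $j\le k_1$ be a power of two, and consider merges with $k\in[j,2j)$. By (8) and (9), both children have size at least $cj/\ell$ and depth at most $C\ell^2$. Any dendrogram has at most $C\ell^3n/j$ clusters with these two properties. Apply Lemma 4.2(a) to each pair of them at the first time they coexist. The conditional probability that $w_{AB}>\{L(2j)^2+b\}^{1/2}$ is at most $C\ell^{-15}j/n$, because $v_*\le1+1/\ell$. The expected number of such pairs is therefore at most $C\ell^{-9}n/j$. Multiply by $2j$, sum over $j$ and use Markov's inequality. Together with Step 1, this gives $|\mathcal G^c|=o(n)$ whp.

*Step 3: one typical merge.* Write $L=L(k)$. By (7),
$$\tau(k)-n^{-1/4}\le2\sqrt{pq}\,w_{AB}\le2\sqrt{pq}\,(L^2+b)^{1/2}.$$
Hence $\min(p,q)\ge1/16$ and $(p-q)^2=1-4pq\le3b/L^2$. Using (7) again, each of $2\sqrt{pq}\,w_{AB}$, $s(A)$ and $s(B)$ equals $L+O(b/L)$.

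Since $dF/d\log k=L(k)/\log2$, we have $F(k)-F(pk)=L\log_2(1/p)+O(1/L)$, and likewise for $q$. Also $p\log_2(1/p)+q\log_2(1/q)=1-O((p-q)^2)$. Substitution in (2) yields
$$|Y_{A\cup B}-pY_A-qY_B|\le Cb/L,\qquad|Y_A-Y_B|\le Cb^{1/2}.\tag{10}$$

*Step 4: a random descent.* Fix the dendrogram and start at $A$. Move repeatedly to a child chosen with probability proportional to its size. Stop at a singleton or at a cluster formed by an atypical merge. Each move multiplies the size by at most $15/16$. So there are at most $C\ell$ moves, and $L^2\ge cr$ at the $r$th move.

By (10), the total change in $Y$ is a martingale with second moment at most $Cb\ell$, plus a drift bounded by $\sum_{r\le C\ell}Cb\,r^{-1/2}\le Cb\ell^{1/2}$. Its second moment is thus at most $Cb^2\ell$. Each $i\in A\cap\mathcal G$ is the end point with probability $1/|A|$, and $Y_{\{i\}}=W_{ii}$. The lemma follows. ∎

### 4.5 Proof of Theorem 3.1

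We work on the events of the preceding lemmas. By (2) and Lemma 4.3, every coexisting pair satisfies
$$h(A,B)=\gamma(q\pi_A+p\pi_B)+S+O(N_*).\tag{11}$$
By passing to subsequences, it suffices to treat the two cases below. Hypothesis (2) of the theorem, together with (A-iii), implies the first case.

**Case 1: $\gamma\ge\ell^{20}$.** Lemma 4.5 gives $M\le C\ell^7$, $\rho_*\le C\ell\gamma$ and $N_*\le C\ell^{3/2}\gamma^{1/2}$. Hence $N_*=o(\gamma)$ and $MN_*=o(\gamma)$.

By (11), two subsets of $X_1$ have cost $O(N_*)$. A singleton of $X_2$ has cost at least $\gamma/2-CN_*$ with any subset of $X_1$ and with any other singleton of $X_2$. So the first $n_1-1$ merges assemble $X_1$.

From then on, call the cluster containing $X_1$ the *core*. Two noncore clusters have cost $\gamma+O(N_*)$. Let $A$ be the core, $B$ a noncore cluster, and $r=n_1/|A|\ge1/K$. Then $\pi_A=1-r$, $\pi_B=1$ and $S_0=qrn_1\delta$. Thus
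$$h(A,B)=\gamma+E+O(N_*),\qquad E=S-qr\gamma.\tag{12}$$

*Under hypothesis (2),* estimate (3) gives $E\le-cq\gamma+n^{-1/4}$. By (12), $B$ can be merged with another noncore cluster only if $q\le CN_*/\gamma$, and then $|B|\le CnN_*/\gamma$. Every noncore cluster therefore has size at most $\max(1,CnN_*/\gamma)=o(n)$. This is (B′).

*Under hypothesis (1),* estimate (3) gives $E\ge cq\gamma-n^{-1/4}$. Suppose $B$ is merged with the core before the last step. Another noncore cluster is then available, so the height is at most $\gamma+CN_*$. This has two consequences.

First, (12) gives $|B|\le CnN_*/\gamma$. Second, Lemma 4.3(c) gives $s(A)\ge-r\gamma-CN_*$, and so $q\,s(A)+S\ge E-CqN_*$. By (7),
$$p\,s(B)\le C(q\ell)^{1/2}-cq\gamma/2+n^{-1/4}\le C\ell/\gamma+n^{-1/4}=o(1).$$
Since $p\ge1/K$, the cluster $B$ is late.

The clusters absorbed by the core before the last step are thus disjoint and marked, so there are at most $M$ of them. Together they contain at most $CnMN_*/\gamma=o(n)$ observations. This is (A′).

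**Case 2: $\gamma<\ell^{20}$.** Recall that $\Theta\ge\ell^{120}$, and put $\bar N=\ell^{9/2}\Theta^{1/6}$. By Lemma 4.5, $M$ and $\rho_*$ are at most $C\ell^7\Theta^{1/3}$, and $N_*+y_*\le C\bar N$. Hence
$$h(A,B)=S+O(\bar N),\qquad M\rho_*\bar N\le C\ell^{37/2}\Theta^{5/6}=o(\Theta).\tag{13}$$
Define the *impurity* of a partition by $I=\delta\sum_A|A|\pi_A(1-\pi_A)$. It starts at $0$, and each merge increases it by exactly $S_0$. We show that $I=o(\Theta)$ when two clusters remain.

*Merges forming regular clusters.* These contribute nothing if $\gamma\ge C_0\ell^2$. Otherwise the second alternative of (A-iv) holds, say $\boldsymbol\Sigma_2=\kappa\boldsymbol\Sigma_1$. Since $\mathrm{tr}(\boldsymbol\Sigma_1)\ge\omega^2/\lambda$,
$$0\le\kappa-1\le\gamma\lambda/\omega.\tag{14}$$
Thus $v_*=\kappa^2\le1+1/\ell$, and Lemma 4.6 applies.

Let $A$ be regular with $|A|\le k_1$. One of $0$ and $\gamma$ is at distance at least $\gamma/2$ from $Y_A$. By (1), the members of the corresponding population have $|W_{ii}-Y_A|\ge\gamma/4$. Therefore
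$$|A|\pi_A(1-\pi_A)\le|A\setminus\mathcal G|+C|A|\,\ell(\log\ell)^2/\gamma^2.$$
Summing over the maximal such $A$ shows that the merges forming regular clusters of size at most $k_1$ contribute $o(\Theta)$. There are at most $C\ell^2n/k_1=C\Theta/\ell$ larger regular clusters. By (8), the merge forming each one contributes at most $C\ell^{1/2}$. Their total is also $o(\Theta)$.

*Other merges of height at most $y_*$.* There are at most $M\rho_*$ of them, and each contributes at most $C\bar N$. By (13), their total is $o(\Theta)$. So at height $y_*$ we have $I=o(\Theta)$, and at most $M$ clusters remain. At least two remain, since the partition with one cluster has impurity $\delta n_1n_2/n\ge c\Theta$.

*The remaining merges.* Suppose $m\ge3$ clusters remain. Then at least $r+1$ of them, with $r\ge m/4$, have $\pi_A$ on the same side of $1/2$. By the symmetry $\pi\leftrightarrow1-\pi$, let these be $A_0,\dots,A_r$ with proportions $\pi_0\le\dots\le\pi_r\le1/2$. Put $g_j=\sqrt{\pi_j}-\sqrt{\pi_{j-1}}$ and $I_j=\delta|A_j|\pi_j(1-\pi_j)$. Then
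$$S_0(A_{j-1},A_j)\le4\delta|A_j|\pi_jg_j^2\le8I_jg_j^2.$$
Since $\sum g_j\le1$, Hölder's inequality gives $\sum_{j=1}^r(I_jg_j^2)^{1/3}\le I^{1/3}$. So some pair has $S_0\le8I/r^3$.

By (3) and (13), the pair actually merged has $S_0\le CI/m^3+C\bar N$. The product $\prod_m(1+C/m^3)$ is finite. Hence the impurity with two clusters left is at most $C\{o(\Theta)+M\bar N\}=o(\Theta)$.

Each of these two clusters thus contains only $o(n)$ members of its minority population. By (A-i), their majority populations differ. This is (A′). ∎

### 4.6 Proof of Theorem 3.2

Both procedures maximize $\boldsymbol u^T\boldsymbol G\boldsymbol u$ over a set $\mathcal U$ of unit vectors orthogonal to $\boldsymbol1$. For 2-means, $\mathcal U$ consists of the normalized contrasts of splits. For the principal component, it consists of all such unit vectors. The correlation in question is, up to sign, $\boldsymbol u^T\boldsymbol z/(n_1n_2/n)^{1/2}$.

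We use the law of Lemma 4.1, and by symmetry we take $\boldsymbol z$ to be uniformly permuted. Write $\boldsymbol\Sigma_2=\kappa\boldsymbol\Sigma_1$. Then $v_{ij}=\kappa^{z_i+z_j}$, and $\kappa\to1$ by (14). Let $\boldsymbol W^\circ$ have off-diagonal entries $W_{ij}/\sqrt{v_{ij}}$ and independent $N(0,2)$ diagonal entries. It is a standard Gaussian orthogonal matrix independent of $\boldsymbol z$, and $E\|\boldsymbol W^\circ\|\le C\sqrt n$.

By (1) and $\gamma+n\delta=o(\sqrt n)$, there is a sequence $\varepsilon\to0$ such that $\|\boldsymbol G-\boldsymbol W^\circ\|\le\varepsilon\sqrt n/2$ whp. Put $\Psi(\boldsymbol B)=\max_{\mathcal U}\boldsymbol u^T\boldsymbol B\boldsymbol u$. Whp the maximizer lies in
$$\mathcal S=\{\boldsymbol u\in\mathcal U:\ \boldsymbol u^T\boldsymbol W^\circ\boldsymbol u\ge\Psi(\boldsymbol W^\circ)-\varepsilon\sqrt n\}.$$

We bound the size of $\mathcal S$ by a perturbation argument of the kind used by Ding et al. [4]. For an independent copy $\boldsymbol W'$ of $\boldsymbol W^\circ$,
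$$\Psi(\boldsymbol W^\circ+\sqrt\varepsilon\,\boldsymbol W')\ge\Psi(\boldsymbol W^\circ)-\varepsilon\sqrt n+\sqrt\varepsilon\max_{\mathcal S}\boldsymbol u^T\boldsymbol W'\boldsymbol u.$$
The left side has the law of $\sqrt{1+\varepsilon}\,\Psi(\boldsymbol W^\circ)$. Taking expectations gives $E\max_{\mathcal S}\boldsymbol u^T\boldsymbol W'\boldsymbol u\le C\sqrt{\varepsilon n}$.

Sudakov's inequality [15, Theorem 3.18] states that $m$ centered jointly normal variables at mutual $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log m}$. The $L^2$ distance between $\boldsymbol u^T\boldsymbol W'\boldsymbol u$ and $\tilde{\boldsymbol u}^T\boldsymbol W'\tilde{\boldsymbol u}$ is at least $\min_\pm\|\boldsymbol u\pm\tilde{\boldsymbol u}\|$. Hence, for each fixed $r>0$, the set $\mathcal S$ has an $r$-net up to sign that depends only on $\boldsymbol W^\circ$ and has $e^{o_P(n)}$ elements.

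The vector $\boldsymbol z$ has the law of independent Bernoulli$(n_2/n)$ variables conditioned on having sum $n_2$, an event of probability at least $1/(n+1)$. For fixed $\boldsymbol u\in\mathcal U$, Hoeffding's inequality therefore gives
$$P(|\boldsymbol u^T\boldsymbol z|>r\sqrt n)\le2(n+1)e^{-2r^2n}.$$
A union bound over the net shows that whp $\max_{\mathcal S}|\boldsymbol u^T\boldsymbol z|\le2r\sqrt n$. Since $r$ is arbitrary, the theorem follows. ∎

### 4.7 Proof of Theorem 3.3

Given $\boldsymbol z$, the $d$ coordinates of the sample are independent $N_n(\boldsymbol0,\boldsymbol C_z)$ vectors, where
$$\boldsymbol C_z=\boldsymbol I_n+(\Delta_\Sigma/d)\operatorname{diag}(\boldsymbol z)+(\Delta/d)\boldsymbol z\boldsymbol z^T.$$
Choose $i\in X_1$ and $j\in X_2$ uniformly, and exchange their labels to obtain $\boldsymbol z'$. Both covariance matrices dominate $\boldsymbol I_n$. So the Kullback–Leibler divergence between the two laws of the data is at most
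$$\frac d2\|\boldsymbol C_z-\boldsymbol C_{z'}\|_F^2\le C\,\frac{\Delta_\Sigma^2+n\Delta^2}{d}=O(1).$$
Their total variation distance is therefore bounded away from $1$.

Suppose a procedure makes $o_P(n)$ errors. Name its two clusters $0$ and $1$ so as to agree best with $\boldsymbol z$, and read off the label of $i$. This label is whp $0$ if the data come from $\boldsymbol z$, and whp $1$ if they come from $\boldsymbol z'$. Indeed, in each case $i$ is a uniformly chosen member of its population, independent of the data given the labels. The average total variation distance would then tend to $1$, a contradiction. ∎

## References

[1] Borysov, P., Hannig, J., Marron, J.S. (2014). Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124, 465–479.

[2] Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

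[3] Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 503–532.

[4] Ding, J., Eldan, R., Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability*, 43, 3468–3493.

[5] Egashira, K., Yata, K., Aoshima, M. Hierarchical clustering and its asymptotic behaviors in high-dimensional settings. Conference manuscript, University of Tsukuba.

[6] Egashira, K., Yata, K., Aoshima, M. (2024). Asymptotic properties of hierarchical clustering in high-dimensional settings. *Journal of Multivariate Analysis*, 199, 105251.

[7] Eisen, M.B., Spellman, P.T., Brown, P.O., Botstein, D. (1998). Cluster analysis and display of genome-wide expression patterns. *Proceedings of the National Academy of Sciences*, 95, 14863–14868.

[8] Eldan, R., Mikulincer, D. (2020). Information and dimensionality of anisotropic random geometric graphs. In *Geometric Aspects of Functional Analysis*. Springer.

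[9] Gao, L.L., Bien, J., Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association*, 119, 332–342.

[10] Großwendt, A., Röglin, H., Schmidt, M. (2019). Analysis of Ward's method. *Proceedings of SODA 2019*. arXiv:1907.05094.

[11] Jacod, J., Shiryaev, A.N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[12] Jiang, T., Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28, 804–847.

[13] Kimes, P.K., Liu, Y., Hayes, D.N., Marron, J.S. (2017). Statistical significance for hierarchical clustering. *Biometrics*, 73, 811–821.

[14] Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

[15] Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

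[16] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2096–2126.

[17] Ward, J.H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58, 236–244.

[18] Zhao, J., Hao, Y., Rashtchian, C. (2020). Unsupervised embedding of hierarchical structure in Euclidean space. arXiv:2010.16055.
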